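# Non-jamming linked-sphere swimmers

Claude

*Autonomous unpublished manuscript*

## Energy minimizing strokes from a regular shape exist and avoid collisions

**Abstract.** We consider swimmers made of finitely many rigid balls, joined by a drag-free mechanism, in an unbounded Stokes fluid with no-slip conditions. The hydrodynamics is exact and the strokes have arbitrary size. The balls can be brought into contact with finite energy. We assume that the mechanism is non-degenerate and cannot jam. We also assume that the initial shape is regular: it is free of contacts, it is not at a mechanical stop, and small strokes around it move the swimmer in every direction at leading order. It is then shown that every displacement is produced by an energy minimizing stroke, and that all minimizing and nearly minimizing strokes keep the balls apart. Minimizers are smooth when non-overlapping is the only constraint. The result applies to the parking 3-sphere swimmer from almost every shape. For the collinear swimmer with three equal balls and bounded arms, we also prove that gaits of maximal efficiency exist and that none of them has a contact.

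## 1. Introduction

At low Reynolds number, the displacement of a swimmer depends only on the loop that it draws in its space of shapes [Pur77]. Since the work of Lighthill [Lig52], a central question has been to find the loops that dissipate the least energy. Assemblies of balls are standard models for this question. They include the collinear swimmer of Najafi and Golestanian [NG04], the parking 3-sphere swimmer ($\mathsf{sPr}_3$) and the tetrahedral 4-sphere swimmer. All three are controllable for the exact Stokes equations [ADL08, ADH+13].

Optimal strokes are well understood at leading order in their amplitude. Alouges and Di Fratta showed that those of $\mathsf{sPr}_3$ are ellipses [AD18, AD20], and other swimmers are treated in [ADG+18, ALW22]. For large strokes a more basic question comes first. Swimming relies on hydrodynamic interactions, so there is an incentive to bring the balls together. *Does an optimal stroke exist, or does minimization drive the balls into collision?*

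Viscosity gives no immediate answer. It prevents collisions between smooth bodies under bounded forces in the situations studied in [Hil07, HT09], but a bound on the dissipation does not prevent them [Sta04]. Closing a gap $h$ requires a power of order $\dot h^2/h$, which stays bounded for $h=t^2$. The space of contact-free shapes is therefore incomplete. The available existence results leave this difficulty aside. They assume uniform two-sided bounds on the dissipation [ADH11, Proposition 1], or work on compact sets of shapes where the data are smooth [CGM19]. Moreover, the most efficient gaits of the collinear swimmer, as computed in [NVG19], are described as passing through shapes in which the balls touch.

The aim of this paper is to answer the question for the exact equations and for displacements of any size. The main result is Theorem 12. It covers any number of balls, any radii, and any mechanism which is non-degenerate and does not jam (Conditions 1 and 2). From a regular initial shape (Definition 3), a minimizer exists for every displacement, and a stroke with a contact exceeds the minimum by a definite amount. At the symmetric shapes of $\mathsf{sPr}_3$ away from mechanical stops, regularity is the condition $\alpha\gamma\neq0$ needed for the formulas of [AD18]. Theorem 16 treats gaits with free initial shape, including the problem of [NVG19] for equal balls.

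These results are viscous counterparts of Marchal's theorem on collisions of action minimizers [Mar02], and of the geodesic convexity of the incomplete Weil–Petersson metric [Wol87]. The proof is different. Opening all the gaps by $\varepsilon$ should save an energy of order $\varepsilon\int\dot h^2/(h(h+\varepsilon))$, which is much larger than $\varepsilon$ if $h$ reaches zero. However, the margin may be only logarithmic. All the other changes in energy and displacement must therefore be controlled almost linearly in $\varepsilon$, uniformly up to multiple contacts.

We use the classical dissipation principles [HP56], the usual lubrication test field (see [HT09]), and a second order correction of the endpoint in the spirit of [AL09]. The required uniformity comes from a weighted energy estimate between two balls, proved here. Related pointwise estimates can be found in [LX23].

The paper is organized as follows. In section 2 we formulate the control problem with contacts allowed. Section 3 studies the flow between two close balls. In section 4 we estimate the effect of opening the gaps. Section 5 contains the main theorems.

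## 2. The control problem up to contact

The swimmer consists of $N$ open balls $B_i(\xi)\subset\mathbb R^3$ with radii $a_i$ and centers $b_i(\xi)$. Its state is described by two sets of variables.

- The **shape** $\xi$ belongs to a smooth manifold $\Xi$, embedded as a closed subset of a Euclidean space. In the frame of the swimmer, the centers and orientations of the balls are smooth functions of $\xi$. A rate $\eta\in T_\xi\Xi$ thus gives the $i$-th ball a rigid velocity field $V_i(\xi,\eta)$.
- The **position** $p$ belongs to a connected closed matrix group $G$, whose Lie algebra $\mathfrak g$ is identified with an algebra of rigid velocity fields. Examples are $\mathbb R$, $SE(2)$ or its universal cover, and $SE(3)$.

The **gaps** are $h_{ij}:=|b_i-b_j|-a_i-a_j$. We denote by $\mathcal S$ the set of shapes whose gaps are all nonnegative, and we call a shape **separated** if they are all positive. The admissible shapes form a closed set $\mathcal K\subseteq\mathcal S$, which may encode mechanical stops.

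We set the viscosity equal to one and work in the Hilbert space

$$\mathcal V:=\{u\in L^6(\mathbb R^3,\mathbb R^3):\nabla u\in L^2,\ \operatorname{div}u=0\},\qquad\langle u,w\rangle:=\int\nabla u:\nabla w .$$

The dissipated power is $\|u\|^2=2\int|Du|^2$, with $Du$ the symmetric gradient. The flow produced by $(\xi,\eta)$ is the element $u$ of least norm in

$$\mathcal A(\xi,\eta):=\{u\in\mathcal V:\ \text{for some }\rho\in\mathfrak g,\ u=\rho+V_i(\xi,\eta)\text{ on }B_i(\xi)\text{ for all }i\}.$$

It is characterized by

$$\langle u,\varphi\rangle=0\qquad\forall\varphi\in\mathcal A(\xi,0).\tag{1}$$

This expresses the Stokes equations and the balance of force and torque in the directions of $\mathfrak g$. For the three classical swimmers, the remaining components vanish by symmetry.

We write $P(\xi,\eta):=\|u\|^2$ and $F(\xi)\eta:=\rho$, with $P:=+\infty$ if $\mathcal A(\xi,\eta)$ is empty. On separated shapes, $P$ and $F$ are smooth, and they are analytic if the mechanism is (see [ADH+13, section 3.1], where equality of the radii plays no role). At a contact, $P$ is the increasing limit of the powers obtained with radii $\lambda a_i$, $\lambda\uparrow1$. When this limit is finite, the corresponding flows converge. Hence $P$ and $F$ are Borel.

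Let $I:=[0,2\pi]$. A **path** is a curve $\xi\in H^1(I,\mathcal K)$, and a **stroke** is a closed path. The energy of a path and, when this is finite, its displacement are

$$\mathcal G(\xi):=\int_IP(\xi,\dot\xi)\,dt,\qquad\delta p(\xi):=p(2\pi),\quad\text{where }\dot p=p\,F(\xi)\dot\xi,\ \ p(0)=\mathrm{Id}.\tag{2}$$

The following two conditions are assumed throughout.

**Condition 1. (Non-degeneracy)** *There is $C$ such that, for all $\xi\in\mathcal K$, $\eta\in T_\xi\Xi$ and $\rho\in\mathfrak g$,*

$$|\eta|\le C(1+|\xi|)\sum_i\|\rho+V_i(\xi,\eta)\|_{L^2(B_i(\xi))}.$$

**Condition 2. (No jamming)** *There is a smooth vector field $Y$ on $\Xi$, whose forward flow preserves $\mathcal K$, such that $dh_{ij}(\xi)Y(\xi)>0$ whenever $\xi\in\mathcal K$ and $h_{ij}(\xi)=0$.*

For compact $\mathcal K$, Condition 1 says only that no nonzero change of shape is a rigid motion in $\mathfrak g$. In general, Sobolev's inequality turns it into $|\eta|\le C(1+|\xi|)\sqrt P$. By Gronwall's lemma, paths with bounded energy and bounded initial shape stay in a bounded set. On such a set,

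$$|\eta|+|F(\xi)\eta|\le C\sqrt{P(\xi,\eta)}.\tag{3}$$

In a chart around a separated shape $\xi_0$, the expansion of (2) for small $\eta\in H^1_0$ gives

$$\log\delta p(\xi_0+\eta)=\mathcal Q(\eta)+\mathcal O(\|\eta\|_{H^1}^3),\qquad\mathcal Q(\eta):=\frac12\int_I\Omega(\eta,\dot\eta)\,dt,\tag{4}$$

where $\Omega(\eta,\eta'):=(\partial_\eta F)\eta'-(\partial_{\eta'}F)\eta+[F\eta,F\eta']$ is evaluated at $\xi_0$.

**Definition 3.** A shape is **regular** if it is separated, it is interior to $\mathcal K$, and the values of $\Omega$ span $\mathfrak g$. The last requirement means that the control fields and their first brackets span the tangent space of the state space.

**Remark 4.** For $\mathsf{sPr}_3$ one has $\Xi=\mathbb R^3$, $a_i=a$ and $b_i=\xi_iz_i$, with coplanar unit vectors $z_i$ at $120^\circ$. Condition 1 holds because the $L^2$ norms control the angular velocity and the map $(v,\eta)\mapsto(v+\eta_iz_i)_i$ is injective. Since $|b_i-b_j|^2=\xi_i^2+\xi_i\xi_j+\xi_j^2$, Condition 2 holds in each of the following cases:

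- $\mathcal K=\mathcal S$, where the arms have signed lengths, with $Y=\xi$;
- $\mathcal K=\mathcal S\cap[l,\infty)^3$ for $l\ge0$, with $Y=\xi$; for $l=2a/\sqrt3$ this is the closure of the shape set of [AD18];
- $\mathcal K=\mathcal S\cap[0,L]^3$ for $L>2a/\sqrt3$, with $Y=(L,L,L)-\xi$.

It is proved in [ADH+13, section 5] that the fields and their first brackets span at some shape. The separated shapes form a connected set and $F$ is analytic, so almost every shape of $\mathcal K$ is regular. At a symmetric shape, $\mathcal Q$ is given by formula (54) of [AD18], and it is onto exactly when the coefficients $\alpha$ and $\gamma$ of that formula are nonzero. The collinear and tetrahedral swimmers are handled in the same way.

## 3. The flow between two close balls

In this section the balls have radii in $[a_i/2,2a_i]$, centers in a fixed bounded set, and positive gaps unless stated otherwise. The constants $c,C>0$ never depend on the gaps.

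### 3.1. Necks

Let $r_0>0$ be small. We call a pair **close** if $h_{ij}\le r_0^2$, and we denote by $o_{ij}$ the midpoint of its gap. Three non-overlapping closed balls have no common point. By compactness, for every sufficiently small $r_0$, the balls $B(o_{ij},4r_0)$ of the close pairs are disjoint, and each meets only $B_i$ and $B_j$.

The sets $B_i\setminus\bigcup B(o_{jk},2r_0)$ are at mutual distance at least $c$. Hence there is a smooth partition of unity

$$1=\theta_0+\sum_i\theta_i+\sum_{\text{close pairs}}\theta_{ij},\tag{5}$$

with uniformly bounded derivatives and the following properties:

- $\theta_{ij}$ equals $1$ on $B(o_{ij},2r_0)$ and is supported in $B(o_{ij},3r_0)$;
- $\theta_i$ vanishes on $B_j$ for $j\ne i$;
- $\theta_0$ vanishes on all the balls and equals $1$ outside a fixed bounded set.

For a close pair with gap $h$ and radii $a,a'$, we use coordinates $x=(y,z)\in\mathbb R^2\times\mathbb R$ centered at $o_{ij}$, with $e_z$ pointing from $b_i$ to $b_j$. We set $r:=|y|$, and we write $v'$ for the horizontal part of a vector $v$. The two spheres are locally graphs $z=z_\mp(r)$. The **neck** is

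$$\mathcal N:=\{r<r_0,\ z_-<z<z_+\}\subset B(o_{ij},2r_0).$$

Its thickness $H:=z_+-z_-$ is comparable to

$$m:=h+kr^2,\qquad k:=\frac1{2a}+\frac1{2a'},$$

and $|H-m|\le Cm^2$. Let $\sigma:=(z-z_-)/H$ and $\Phi:=3\sigma^2-2\sigma^3$. Since $|\nabla z_\pm|\le C\sqrt m$,

$$|\nabla_y^j\partial_z^l\Phi|\le Cm^{-j/2-l}\quad(j+l\le2),\qquad\partial_z^3\Phi=-12H^{-3}.\tag{6}$$

Let $\Phi_{ij}$ be this function on $B(o_{ij},3r_0)$, extended by $0$ on $B_i$ and by $1$ on $B_j$. Summing over the balls close to $B_j$, we define

$$\chi_j:=\theta_j+\sum_i\theta_{ij}\Phi_{ij}.$$

This $C^{1,1}$ function has compact support, equals $1$ on $B_j$, and vanishes on the other balls. In the neck of the pair $(i,j)$ we have $\chi_j=\Phi$ and $\chi_i=1-\Phi$. Outside the necks, the first two derivatives of the $\chi_j$ are uniformly bounded.

### 3.2. A weighted energy estimate

**Lemma 5.** *Let $v\in H^1(\mathcal N)$ be divergence free and vanish on the two spheres. Let $M\in L^2(\mathcal N)$, and assume that $\int_{\mathcal N}(\nabla v+M):\nabla\varphi=0$ for every divergence free $\varphi\in H_0^1(\mathcal N)$. Then*

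$$\int_{\mathcal N}\frac{|\nabla v|^2}m\le C\int_{\mathcal N}|\nabla v|^2+C\int_{\mathcal N}\frac{|M|^2}m.\tag{7}$$

**Proof.** Denote the three integrals by $E_1$, $E_0$ and $E_M$, in this order. Set

$$\mathsf e(y):=\int_{z_-}^{z_+}|\nabla v|^2dz,\qquad\Sigma(y,z):=\int_{z_-}^zv'\,dz,\qquad Q(y):=\Sigma(y,z_+).$$

Since $v$ vanishes on both spheres,

$$\int_{z_-}^{z_+}|v|^2dz\le Cm^2\mathsf e,\qquad|\Sigma|^2\le Cm^3\mathsf e,\qquad|\nabla_y\Sigma|^2+|\nabla Q|^2\le Cm\,\mathsf e,\qquad12|Q|^2\le H^3\mathsf e.\tag{8}$$

The last inequality follows from $Q=-\int H(\sigma-\frac12)\,\partial_zv'\,dz$.

The flux $Q$ is divergence free in the disc $\{r<r_0\}$, so $Q=\nabla^\perp\Psi$. Let $f$ be $\Psi$ minus its average over the circles $r=\text{const}$. By Wirtinger's inequality, on almost every such circle,

$$\oint\Big(f_r^2+\frac{f^2}{r^2}\Big)\le\oint|\nabla f|^2\le\oint|Q|^2.\tag{9}$$

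*The test field.* Let $\vartheta(r)\in[0,1]$ be smooth, equal to $1$ for $r\le r_0/2$ and to $0$ near $r_0$. We put $\psi:=\vartheta/m$, so that $|\nabla\psi|\le Cm^{-3/2}$ and $|\nabla^2\psi|\le Cm^{-2}$. Define

$$\varphi:=\psi v+\varphi_1-\varphi_2e_z,\qquad\varphi_1:=(\partial_z\Phi)f\,\nabla^\perp\psi,\qquad\varphi_2:=\nabla\psi\cdot(\Sigma-\Phi Q).$$

Each term belongs to $H^1_0(\mathcal N)$. As $\psi$ and $\Phi$ are radial in $y$, we have $\operatorname{div}\varphi_1=-(\partial_z\Phi)\,Q\cdot\nabla\psi$. It follows that $\operatorname{div}\varphi=0$.

Write $\nabla\varphi=\psi\nabla v+\partial_z\varphi_1\otimes e_z+\mathcal R$. By (6) and (8),

$$|\partial_z\varphi_1|\le Cm^{-7/2}|f|,\qquad|\mathcal R|\le C\big(m^{-3/2}|v|+m^{-1}\mathsf e^{1/2}+m^{-5/2}|\nabla f|+m^{-3}|f|\big).$$

Using (8), (9) and $r^2\le Cm$, we get $\int m|\partial_z\varphi_1|^2\le CE_1$ and $\int m|\mathcal R|^2\le CE_0$. Testing the equation with $\varphi$ therefore gives

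$$\int\psi|\nabla v|^2+\int\partial_zv'\cdot\partial_z\varphi_1\le C\sqrt{E_0E_1}+C\sqrt{E_M(E_0+E_1)}.\tag{10}$$

*The cross term.* We integrate by parts in $z$, and use (6) and the fact that $f$ has zero average on circles. The second integral in (10) becomes

$$12\int H^{-3}\psi_r\,ff_r\,dy=-12A+\mathcal O(E_0),\qquad A:=\int\vartheta m^{-4}\,2\beta\,\frac fr\,f_r\,dy,$$

where $\beta:=kr^2/m\in[0,1)$. The error comes from $\vartheta_r$ and from replacing $H$ by $m$, and it is bounded by means of (8) and (9).

We have $rm_r=2\beta m$ and $r\beta_r=2\beta(1-\beta)$. An integration by parts in $r$ thus yields a second expression,

$$A=\int\vartheta m^{-4}(10\beta^2-2\beta)\frac{f^2}{r^2}\,dy+\mathcal O(E_0).$$

Now write $A=2A-A$. We bound $2A$ by $4\beta f_rf/r\le\frac12f_r^2+8\beta^2f^2/r^2$, and use the second expression for $-A$. This gives

$$A\le\int\vartheta m^{-4}\Big(\frac12f_r^2+2\beta(1-\beta)\frac{f^2}{r^2}\Big)dy+CE_0\le\frac12\int\vartheta m^{-4}|Q|^2dy+CE_0,$$

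by (9) and $2\beta(1-\beta)\le\frac12$. The last inequality in (8) then shows that $12A\le\frac12\int\psi|\nabla v|^2+CE_0$.

Hence the left side of (10) is at least $\frac12E_1-CE_0$, and (7) follows from Young's inequality. $\square$

### 3.3. Squeezing flows

Let $\Pi u(x)$ be the average of $O^{-1}u(Ox)$ over the orthogonal maps $O$ that fix the $z$-axis pointwise. The operator $\Pi$ does not increase the Dirichlet integral over any invariant set.

If $u\in\mathcal V$ is rigid on the two balls, we denote by $\dot h=\dot h(u)$ the rate at which it opens their gap. After subtraction of a constant, $\Pi u$ becomes a field $U$ equal to $0$ on $B_i$ and to $\dot he_z$ on $B_j$. By incompressibility and symmetry,

$$\int_{z_-}^{z_+}U'\,dz=-\frac{\dot h}2\,y.\tag{11}$$

The usual lubrication field is $W:=\operatorname{curl}(\frac12\Phi\,e_z\times x)$. It equals $0$ on the lower sphere and $e_z$ on the upper one. By (6),

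$$W'=-\tfrac12y\,\partial_z\Phi,\qquad|\nabla W|\le Cm^{-3/2},\qquad|\nabla W-\partial_zW'\otimes e_z|\le Cm^{-1}.\tag{12}$$

**Lemma 6.** *If $u\in\mathcal V$ is rigid on the two balls of a close pair, then*

$$\int_{\mathcal N\cap\{r^2<h\}}|\nabla\Pi u|^2\ge c\,\frac{\dot h^2}h.\tag{13}$$

*If, in addition, $u$ solves the Stokes equations in $\mathcal N$, then*

$$\int_{\mathcal N}\frac{|\nabla\Pi u|^2}m\le C\Big(\frac{\dot h^2}{h^2}+\|u\|^2\Big).\tag{14}$$

**Proof.** As in (8), relation (11) gives $\int|\partial_zU'|^2dz\ge3\dot h^2r^2/H^3$. Integration over $r^2<h$ proves (13). For (14), observe that $U$ also solves the Stokes equations in $\mathcal N$. Apply Lemma 5 with $v:=U-\dot hW$ and $M:=\dot h\nabla W$, and use $\int_{\mathcal N}|\nabla W|^2/m\le C\int m^{-3}dy\le Ch^{-2}$. $\square$

**Lemma 7.** *Assume that all the gaps are at least $\mu\in(0,\frac12]$. Let $g_1,\dots,g_N$ be divergence free fields with $C^2$ norm at most $1$ on a fixed ball containing the supports of the $\chi_i$. There is $\phi\in\mathcal V$ with $\phi=g_i$ on $B_i$ and $\|\phi\|^2\le C/\mu$, such that*

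$$|\langle u,\phi\rangle|\le C\sum_{i<j}\frac{|\dot h_{ij}(u)|}{h_{ij}}+C\sqrt{\log(1/\mu)}\,\|u\|\tag{15}$$

*for every $u\in\mathcal V$ that is rigid on each ball.*

**Proof.** Poincaré's formula gives potentials $A_i$, bounded in $C^2$, with $\operatorname{curl}A_i=g_i$. By subtracting gradients of quadratic polynomials multiplied by $\theta_{ij}$, we arrange that

$$A_i(x)=\tfrac12g_i(o_{ij})\times x+\mathcal O(|x|^2)$$

in the coordinates of each neck adjacent to $B_i$. Set $\phi:=\sum_i\operatorname{curl}(\chi_iA_i)$. Then $\phi=g_i$ on $B_i$, and $\nabla\phi$ is bounded outside the necks.

In a neck, each of $A_i$ and $A_j$ is the sum of a bounded multiple of $\frac12e_z\times x$ and a remainder $\tilde A$. This remainder is bounded in $C^2$, with $|\tilde A'|\le Cm$ and $|\tilde A_3|\le C\sqrt m$. We have

$$\operatorname{curl}(\Phi\tilde A)=\Phi\operatorname{curl}\tilde A+\nabla\Phi\times\tilde A'+\tilde A_3\nabla_y\Phi\times e_z,$$

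and by (6) the gradient of this field is $\mathcal O(1/m)$. Together with (12), this gives

$$\nabla\phi=q\,\partial_zW'\otimes e_z+\mathcal O(1/m)\quad\text{in }\mathcal N,$$

with a constant $|q|\le C$. The bound on $\|\phi\|$ follows. The error term has squared $L^2$ norm at most $C\int m^{-1}dy\le C\log(1/\mu)$. Finally, by symmetry, an integration by parts in $z$ and (11),

$$\int_{\mathcal N}\partial_zu'\cdot\partial_zW'=\int_{\mathcal N}\partial_zU'\cdot\partial_zW'=3\dot h\int\frac{r^2}{H^3}\,dy=\mathcal O\big(|\dot h|/h\big).$$

This proves (15). $\square$

### 3.4. Towing a rigid cluster

The **towing flow** of a rigid field $\rho$ is the element of least norm of $\mathcal V$ that equals $\rho$ on all the balls. It is defined even when the balls touch, and it is orthogonal to the fields that vanish on the balls. Its norm lies between $c|\rho|$ and $C|\rho|$.

**Proposition 8.** *Consider two configurations of non-overlapping balls of radii $a_i$, with contacts allowed, whose centers differ by at most $\varepsilon$. Their towing flows $w$ and $\tilde w$ satisfy*

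$$\big|\,\|w\|^2-\|\tilde w\|^2\big|\le C\varepsilon|\rho|^2.$$

**Proof.** Let $|\rho|=1$. For $\lambda\in[\frac12,1]$, let $w_\lambda$ be the towing flow of the first configuration with radii $\lambda a_i$, and set $D(\lambda):=\|w_\lambda\|^2$. The function $D$ is nondecreasing. It is left continuous, because a weak limit of $w_{\lambda'}$ as $\lambda'\uparrow\lambda$ equals $\rho$ on the open balls of radii $\lambda a_i$.

Fix $\lambda<1$, so that the gaps are positive. The field $v:=w_\lambda-\rho$ vanishes on the balls. Lemma 5 with $M=0$, together with (8), gives in each neck

$$\int_{\mathcal N}\Big(\frac{|\nabla v|^2}m+\frac{|v|^2}{m^3}\Big)\le C.\tag{16}$$

Let $X:=\sum_i\chi_i(x)(x-b_i)$. For small $\tau>0$, the map $T:=\mathrm{id}+\tau X$ is a diffeomorphism that multiplies each radius by $1+\tau$. The Piola transform $v_\tau$, defined by $v_\tau\circ T=(\nabla T)v/\det\nabla T$, is divergence free. It vanishes on the enlarged balls and equals $v$ outside a compact set. Thus $\rho+v_\tau$ is a competitor, and a change of variables gives

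$$D((1+\tau)\lambda)\le2\int|Dv_\tau|^2\le D(\lambda)+C\tau\int|\nabla v|\big(|\nabla X||\nabla v|+|\nabla^2X||v|\big)+o(\tau).$$

By (6) and (16), the last integral is at most $C$. So $D$ is continuous and has bounded upper right derivative. It is therefore Lipschitz on $[\frac12,1]$.

For small $\varepsilon$, the balls of the second configuration contain those of the first shrunk by a factor $1-C\varepsilon$. Hence $\|\tilde w\|^2\ge D(1-C\varepsilon)\ge\|w\|^2-C\varepsilon$. We conclude by exchanging the two configurations. $\square$

## 4. Opening the gaps

We fix a bounded subset of $\mathcal K$, on which the constants may depend. Let $\xi^\varepsilon$ be the image of $\xi$ under the flow of $Y$ at time $\varepsilon$, and let $\eta^\varepsilon$ be the image of $\eta\in T_\xi\Xi$ under its differential. A superscript $\varepsilon$ indicates evaluation at $(\xi^\varepsilon,\eta^\varepsilon)$.

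By Condition 2 and compactness, we can choose $r_0$ and $\varepsilon_0\le\frac13$ so small that, for $0<\varepsilon\le\varepsilon_0$,

$$c(h_{ij}+\varepsilon)\le h^\varepsilon_{ij}\le C(h_{ij}+\varepsilon)\ \text{ for all pairs},\qquad h_{ij}^\varepsilon>h_{ij}\ \text{ for the close pairs of }\xi^\varepsilon.\tag{17}$$

**Remark 9.** Along the curve $t\mapsto\xi^{t^2}$, the gaps are at least $ct^2$ and the velocities are $\mathcal O(t)$. By Lemma 7 the power is bounded. Thus *every* contact shape of $\mathcal K$ can be reached from separated shapes with finite energy.

### 4.1. The comparison at a fixed time

**Proposition 10.** *After decreasing $\varepsilon_0$, there are $\kappa\in(0,1)$ and $C$ with the following property. Let $P:=P(\xi,\eta)<\infty$, $\rho:=F(\xi)\eta$ and $\dot h_{ij}:=dh_{ij}(\xi)\eta$. Let $0<\varepsilon\le\varepsilon_0$ and $\ell:=\sqrt{\log(1/\varepsilon)}$. Then, for some $\Gamma\ge0$,*

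$$P^\varepsilon+\Gamma\le P+C\varepsilon\ell P+C\varepsilon\sqrt P\sum_{i<j}\frac{|\dot h_{ij}|}{h_{ij}+\varepsilon},\tag{18}$$

$$|\rho^\varepsilon-\rho|\le C\varepsilon\ell\sqrt P+C\sqrt{\varepsilon\Gamma},\tag{19}$$

$$\frac{\dot h_{ij}^2}{h_{ij}}\le C(\Gamma+\varepsilon P)\qquad\text{whenever }0<h_{ij}\le\kappa\varepsilon.\tag{20}$$

*In particular, $P^\varepsilon+\Gamma\le CP$ and $|\rho^\varepsilon-\rho|\le C\sqrt{\varepsilon P}$.*

**Proof.** *Transport.* We use the necks and the partition (5) of the separated shape $\xi^\varepsilon$. Let $T_i$ be the translation taking $b_i^\varepsilon$ to $b_i$. For a close pair, let $T_{ij}$ be the direct similarity of least rotation taking $(b_i^\varepsilon,b_j^\varepsilon)$ to $(b_i,b_j)$. By (17) its ratio is less than one, so it maps $B_i^\varepsilon$ into $B_i$ and $B_j^\varepsilon$ into $B_j$. Set

$$T:=\theta_0\,\mathrm{id}+\sum\theta_iT_i+\sum\theta_{ij}T_{ij}.$$

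Then $T-\mathrm{id}$ is supported in a fixed bounded set and is $\mathcal O(\varepsilon)$ in $C^3$. Since balls are convex, $T(B_i^\varepsilon)\subseteq B_i$.

The pull-back $T^*v:=(\det\nabla T)(\nabla T)^{-1}\,v\circ T$ preserves incompressibility. A change of variables and Sobolev's inequality give, for $v,w\in\mathcal V$ and any rigid field $\Delta$,

$$|\langle T^*v,T^*w\rangle-\langle v,w\rangle|\le C\varepsilon\|v\|\|w\|,\qquad\|T^*\Delta-\Delta\|_{C^2}\le C\varepsilon|\Delta|.\tag{21}$$

*Proof of* (18). Let $u$ and $u^\varepsilon$ be the flows produced by $(\xi,\eta)$ and $(\xi^\varepsilon,\eta^\varepsilon)$. By (3) and (21), the divergence free fields

$$g_i:=\rho+V_i^\varepsilon-T^*(\rho+V_i)$$

are $\mathcal O(\varepsilon\sqrt P)$ in $C^2$ on bounded sets. Let $\phi$ be their extension given by Lemma 7, with $\mu=c\varepsilon$. Then

$$\bar u:=T^*u+\phi\in\mathcal A(\xi^\varepsilon,\eta^\varepsilon),\qquad\|\phi\|^2\le C\varepsilon P,\qquad\|\bar u\|^2\le CP.$$

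Define $\Gamma:=\|\bar u-u^\varepsilon\|^2$. By (1),

$$P^\varepsilon+\Gamma=\|\bar u\|^2=\|T^*u\|^2+2\langle\bar u,\phi\rangle-\|\phi\|^2 .$$

We have $\dot h_{ij}(\bar u)=\dot h^\varepsilon_{ij}=\dot h_{ij}+\mathcal O(\varepsilon\sqrt P)$. Hence (15), (17) and (21) give (18).

*Proof of* (19). Let $\Delta:=\rho-\rho^\varepsilon\in\mathfrak g$, and let $w$ and $w^\varepsilon$ be its towing flows at $\xi$ and $\xi^\varepsilon$. The field $\bar w:=T^*w+(\Delta-T^*\Delta)$ belongs to $\mathcal V$ and equals $\Delta$ on the balls $B_i^\varepsilon$. By (21) and Proposition 8,

$$\|\bar w-w^\varepsilon\|^2=\|\bar w\|^2-\|w^\varepsilon\|^2\le C\varepsilon|\Delta|^2.$$

The field $\bar u-u^\varepsilon$ also equals $\Delta$ on these balls, and $\langle\bar w,u^\varepsilon\rangle=0$ by (1). Therefore

$$c|\Delta|^2\le\|w^\varepsilon\|^2=\langle w^\varepsilon,\bar u-u^\varepsilon\rangle=\langle w^\varepsilon-\bar w,\bar u-u^\varepsilon\rangle+\langle\bar w,\bar u\rangle.$$

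The first term on the right is at most $C|\Delta|\sqrt{\varepsilon\Gamma}$. The second is

$$\langle T^*w,T^*u\rangle+\langle\Delta-T^*\Delta,T^*u\rangle+\langle\bar w,\phi\rangle=\mathcal O(\varepsilon\ell|\Delta|\sqrt P).$$

Here we used $\langle w,u\rangle=0$, (21), and (15) with $\dot h_{ij}(\bar w)=0$. This proves (19).

*Proof of* (20). Let $0<h:=h_{ij}\le\varepsilon$. For small $\varepsilon_0$ the pair is close at $\xi^\varepsilon$, and $T^*u=T_{ij}^*u$ on its neck $\mathcal N$.

Let $1/s$ be the ratio of $T_{ij}$, so that $1<s\le2$. The field $T_{ij}^*u$ is rigid on the balls with centers $b_i^\varepsilon,b_j^\varepsilon$ and radii $sa_i,sa_j$. Their gap is $sh$, and it opens at the rate $s^{-2}\dot h$. Let $Z\subset\mathcal N$ be the part of their neck where $r^2<sh$. We apply (13) to these two balls and write $T^*u=u^\varepsilon+(\bar u-u^\varepsilon)-\phi$. This gives

$$c\,\frac{\dot h^2}h\le\int_Z|\nabla\Pi T^*u|^2\le3\int_Z|\nabla\Pi u^\varepsilon|^2+3\Gamma+C\varepsilon P.$$

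On $Z$, the weight $m$ of $\mathcal N$ is at most $C\varepsilon$. By (14) and (17), the integral on the right is at most $C(\dot h^2/\varepsilon+\varepsilon P)$. If $h\le\kappa\varepsilon$ with $\kappa$ small, the term $\dot h^2/\varepsilon$ is absorbed on the left. $\square$

### 4.2. The choice of the scale

For a path $\xi$, we denote by $\xi^\varepsilon$ the path $t\mapsto\xi(t)^\varepsilon$.

**Proposition 11.** *Given $R,E,K,h_0>0$, there is $\mu>0$ with the following property. Let $\xi$ be a path with $|\xi(0)|\le R$ and $\mathcal G(\xi)\le E$. Assume that one of the gaps takes both a value at least $h_0$ and a value at most $\mu$. Then, for some $\varepsilon\in[\mu,\varepsilon_0]$,*

$$\mathcal G(\xi^\varepsilon)+K\big(|\delta p(\xi^\varepsilon)-\delta p(\xi)|+\varepsilon\big)\le\mathcal G(\xi).\tag{22}$$

**Proof.** The constants may now depend on $R,E,K,h_0$. Let $\varepsilon_n:=2^{-n}$, and fix $n_0$ with $\varepsilon_{n_0}\le\min(\varepsilon_0,h_0)$. For $n\ge n_0$ set

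$$A_n:=\frac1{\varepsilon_n}\sum_{i<j}\int_{\{0<h_{ij}\le\kappa\varepsilon_n\}}\frac{\dot h_{ij}^2}{h_{ij}}\,dt,\qquad D_n:=\sum_{i<j}\int_I\frac{\dot h_{ij}^2}{(h_{ij}+\varepsilon_n)^2}\,dt.$$

These numbers are finite by (3) and (20). We have $\dot h_{ij}=0$ almost everywhere on $\{h_{ij}=0\}$. Splitting $I$ according to the dyadic size of $h_{ij}$, we obtain

$$D_n\le C\Big(1+\sum_{l=n_0}^nA_l\Big).\tag{23}$$

Gronwall's lemma applied to (2) gives $|\delta p(\xi^\varepsilon)-\delta p(\xi)|\le C_0\int_I|\rho^\varepsilon-\rho|$. At almost every time, (19) and Young's inequality give

$$KC_0|\rho^\varepsilon-\rho|\le\tfrac12\Gamma+C\varepsilon\ell(1+P).$$

We insert this in (18), bound the remaining $\frac12\Gamma$ from below by (20), and integrate in time. For $\varepsilon=\varepsilon_n$ the result is

$$\mathcal G(\xi^\varepsilon)+K|\delta p(\xi^\varepsilon)-\delta p(\xi)|\le\mathcal G(\xi)+\varepsilon\big(-cA_n+C\sqrt n+C\sqrt{D_n}\big).\tag{24}$$

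Let $\Lambda\ge1$, and suppose that $n\ge n_0$ is the *first* index for which $A_n>\Lambda n$. Then (23) gives

$$D_n\le C(1+\Lambda n^2+A_n)\le CA_n^2/\Lambda .$$

The last bracket in (24) is thus at most $(-c+C\Lambda^{-1/2})A_n$. We fix $\Lambda$ so large that this is at most $-K$. Then (22) holds with $\varepsilon=\varepsilon_n$.

It remains to find such an index in a bounded range. Let $n_1>n_0$ and $\mu:=\kappa\varepsilon_{n_1+1}$. The gap in the statement crosses each layer $[\kappa\varepsilon_{n+1},\kappa\varepsilon_n]$ with $n_0\le n\le n_1$. For each layer, choose a crossing during which the gap stays in the interior of the layer, and let $\tau_n$ be its duration. These crossings are disjoint in time, so $\sum\tau_n\le2\pi$. By the Cauchy–Schwarz inequality, $A_n\ge\kappa/(4\tau_n)$.

If $A_n\le\Lambda n$ for all these $n$, then

$$2\pi\ge\frac\kappa{4\Lambda}\sum_{n=n_0}^{n_1}\frac1n.$$

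This is false for a large $n_1$ that does not depend on the path. $\square$

## 5. Energy minimizing strokes of arbitrary size

Given $\xi_0,\xi_1\in\mathcal K$ and $\bar p\in G$, a **competitor** is a path of finite energy from $\xi_0$ to $\xi_1$ with $\delta p(\xi)=\bar p$. Competitors may have contacts. We denote by $\mathcal E$ the infimum of their energies.

**Theorem 12.** *Assume Conditions 1 and 2. Let $\xi_0$ be a regular shape. Let $\xi_1$ be $\xi_0$ or, more generally, a separated shape joined to $\xi_0$ by a path of finite energy. Then the following statements hold for every $\bar p\in G$.*

*(i) The infimum $\mathcal E$ is finite and is attained.*

*(ii) There is $\mu>0$ such that every competitor with $\mathcal G(\xi)<\mathcal E+\mu$ satisfies $h_{ij}(\xi(t))>\mu$ for all $i\ne j$ and all $t\in I$.*

*(iii) A minimizer that stays in the interior of $\mathcal K$ is a normal sub-Riemannian geodesic. It is smooth on $I$, and analytic if the mechanism is analytic. When $\mathcal K=\mathcal S$, this applies to every minimizer.*

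By Remark 4, for $\mathsf{sPr}_3$ with $\mathcal K=\mathcal S$ and almost every initial shape, every displacement is produced by an optimal stroke. All such strokes are collision-free and analytic on $I$.

When $G$ is trivial, the balls are driven by external forces, and every separated shape interior to $\mathcal K$ is regular. In this setting too, optimal transport protocols have been observed to draw the particles together [MSLB26]. Take $\Xi=SE(3)^N$ and $\mathcal K=\mathcal S$, and let $Y$ generate the dilations of the centers. Theorem 12 and Remark 9 then give the following.

**Corollary 13.** *For $N\ge2$, the space of separated configurations of $N$ balls in $\mathbb R^3$, with the metric given by the Stokes resistance matrix, is incomplete. Nevertheless, any two of its points are joined in it by a minimizing geodesic.*

**Remark 14.** Condition 2 cannot be dropped. Let $G$ be trivial, and take two non-rotating balls with $b_1=\xi e_z$ and $b_2=(\xi+a_1+a_2+\xi^2)e_z$, where $\xi\in\mathbb R$. Condition 1 holds. Applying Lemma 7 to the relative motion, we see that the affine path from $-1$ to $1$ has finite energy. Yet every path between these shapes has a contact.

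The proof of Theorem 12 has two steps. In STEP 1, developed in section 5.1, we show that a small error in the displacement can be corrected at a cost proportional to the error. In STEP 2, developed in section 5.2, we compare this cost with the gain in Proposition 11. Section 5.3 deals with free initial shapes.

### 5.1. Correction by small strokes

We work in a chart around the regular shape $\xi_0$. The next lemma is a local form of the Lipschitz property of step two distances [AL09].

**Lemma 15.** *There are $r_1,C>0$ with the following property. If $\|\zeta-\xi_0\|_{H^1}\le r_1$, $q_0\in\mathfrak g$ and $|q_0|\le r_1$, then there is a path $\tilde\zeta$ with the same endpoints as $\zeta$ such that*

$$\delta p(\tilde\zeta)=\exp(q_0)\,\delta p(\zeta),\qquad\mathcal G(\tilde\zeta)\le\mathcal G(\zeta)+C|q_0|.$$

**Proof.** The maps $\mathcal G(\zeta+\eta)$ and $\Theta_\zeta(\eta):=\log\big(\delta p(\zeta+\eta)\delta p(\zeta)^{-1}\big)$ are smooth near $(\xi_0,0)\in H^1\times H^1_0$. By (4),

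$$|\Theta_\zeta(\eta)-d\Theta_\zeta(0)\eta-\mathcal Q(\eta)|\le C(r_1+\|\eta\|_{H^1})\|\eta\|_{H^1}^2.\tag{25}$$

The map $\mathcal Q$ is invariant under increasing reparametrization and additive under concatenation. On ellipses it takes all the values of $\Omega$, so it is onto $\mathfrak g$.

Let $e_1,\dots,e_d$ be a basis of $\mathfrak g$. For each of the vectors $\pm e_k$, fix $d+2$ loops in $H_0^1$ on which $\mathcal Q$ takes this value. We choose all these loops with disjoint supports. The conditions

$$d\Theta_\zeta(0)\eta=0,\qquad d\mathcal G(\zeta)\eta=0\tag{26}$$

are $d+1$ linear equations. Each family of $d+2$ loops therefore has a linear combination $\eta_k^\pm$ that satisfies (26) and whose coefficients have unit Euclidean norm. Then $\mathcal Q(\eta_k^\pm)=\pm e_k$.

For $q=\sum q_ke_k$, set $\eta(q):=\sum_k\sqrt{|q_k|}\,\eta_k^{\operatorname{sign}q_k}$. This loop depends continuously on $q$ and satisfies (26). Moreover, $\mathcal Q(\eta(q))=q$ and $\|\eta(q)\|^2_{H^1}\le C|q|$. If $r_1$ is small, (25) gives

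$$|\Theta_\zeta(\eta(q))-q|\le\tfrac12|q|\qquad\text{for }|q|\le2r_1 .$$

By Brouwer's theorem, the map $q\mapsto q_0+q-\Theta_\zeta(\eta(q))$ has a fixed point $q$ with $|q|\le2|q_0|$. The curve $\tilde\zeta:=\zeta+\eta(q)$ lies in $\mathcal K$ and has the required displacement. The energy bound follows from (26) and Taylor's formula. $\square$

### 5.2. Existence and absence of collisions

**Proof of Theorem 12.** By Lemma 15 with $\zeta\equiv\xi_0$, the displacements of the strokes at $\xi_0$ fill a neighborhood of the identity. They form a group and $G$ is connected, so they fill $G$. Hence $\mathcal E<\infty$. Set $E:=\mathcal E+1$.

*Restoring the constraints.* Let $\xi$ be a competitor with $\mathcal G(\xi)\le E$. By (3), $\|\dot\xi\|_{L^2}\le C$. We can thus fix $\tau>0$, independently of $\xi$, with two properties:

- on $[0,\tau]$ and on $[2\pi-\tau,2\pi]$, the path stays in a fixed compact set of separated shapes;
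- its restriction to $[0,\tau]$, rescaled to $I$, is within $r_1/2$ of $\xi_0$ in $H^1$.

Let $\omega(t):=\min(1,t/\tau,(2\pi-t)/\tau)$ and $\hat\xi(t):=\xi(t)^{\varepsilon\omega(t)}$. This is a path from $\xi_0$ to $\xi_1$. It differs from $\xi^\varepsilon$ by $\mathcal O(\varepsilon)$ in $H^1$, and only on the two end intervals, where $P$ and $F$ are smooth. So, for small $\varepsilon$,

$$|\mathcal G(\hat\xi)-\mathcal G(\xi^\varepsilon)|+|\delta p(\hat\xi)-\delta p(\xi^\varepsilon)|\le C\varepsilon.$$

We apply Lemma 15 to the rescaled restriction of $\hat\xi$ to $[0,\tau]$, with $q_0:=\log(\bar p\,\delta p(\hat\xi)^{-1})$. This turns $\hat\xi$ into a competitor. Consequently there are $c_1,C_1>0$, independent of $\xi$, such that

$$\mathcal E\le\mathcal G(\xi^\varepsilon)+C_1\big(|\delta p(\xi^\varepsilon)-\bar p|+\varepsilon\big)\qquad\text{whenever }|\delta p(\xi^\varepsilon)-\bar p|+\varepsilon\le c_1.\tag{27}$$

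*Proof of* (ii). Let $h_0$ be the smallest gap of $\xi_0$, and let $K:=\max(C_1+1,E/c_1)$. Let $\mu<1$ be given by Proposition 11. Suppose that a competitor with $\mathcal G(\xi)\le E$ has a gap at most $\mu$ at some time. Then (22) holds for some $\varepsilon\ge\mu$. It implies $|\delta p(\xi^\varepsilon)-\bar p|+\varepsilon\le E/K\le c_1$. Combining (22) and (27), we find

$$\mathcal E\le\mathcal G(\xi)-\varepsilon\le\mathcal G(\xi)-\mu .$$

This proves (ii).

*Proof of* (i). By (ii) and (3), a minimizing sequence $(\xi_n)$ eventually lies in a compact set of separated shapes and is bounded in $H^1$. A subsequence converges, uniformly and weakly in $H^1$, to a path $\xi$. On this compact set, $P$ is a positive quadratic form with continuous coefficients, so $\mathcal G(\xi)\le\mathcal E$. Moreover $F(\xi_n)\dot\xi_n\rightharpoonup F(\xi)\dot\xi$ in $L^2$. Passing to the limit in (2) gives $\delta p(\xi)=\bar p$.

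*Proof of* (iii). Let $\xi$ be a minimizer in the interior of $\mathcal K$, and let $(\xi_s)$ be a smooth family of $H^1$ curves through $\xi$ with the same endpoints. For small $s$, the correction on $[0,\tau]$ gives

$$\mathcal G(\xi)\le\mathcal G(\xi_s)+C|\delta p(\xi_s)-\bar p|.$$

The path $\xi$ is separated, so $\mathcal G$ and $\delta p$ are differentiable at $\xi$. It follows that $d\mathcal G(\xi)$ vanishes on the kernel of the differential of the endpoint map. This is the Lagrange multiplier rule in normal form. The motion is therefore the projection of a solution of the Hamiltonian geodesic equations [ABB20, Chapter 8], whose coefficients are as regular as $P$ and $F$. Finally, separated shapes are interior to $\mathcal S$. $\square$

### 5.3. Gaits of maximal efficiency

We now leave both the initial shape and the displacement free. Given a locally Lipschitz function $J\colon G\to[0,\infty)$, the **efficiency** of a nonconstant stroke of finite energy is $J(\delta p(\xi))/\mathcal G(\xi)$. For $G=\mathbb R$ and $J(p)=p^2$, it is proportional to Lighthill's efficiency as defined in [NVG19]. No regular shape is needed here.

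**Theorem 16.** *(i) Assume Conditions 1 and 2. Along a stroke whose efficiency is positive and maximal, each gap either vanishes identically or never vanishes.*

*(ii) Consider the collinear 3-sphere swimmer with shape $\xi=(h_{12},h_{23})\in\mathcal K=[0,L]^2$, $L>0$, and let $J(p)=p^2$. Assume that some stroke has nonzero displacement, as is the case for equal radii. Then a stroke of maximal efficiency exists, and no such stroke has a contact.*

**Proof.** (i) Let $e>0$ be the maximal efficiency. Suppose that a gap of a maximizer $\xi$ takes both the value $0$ and a positive value. By Proposition 11, for every $K$ there is $\varepsilon>0$ for which (22) holds. The path $\xi^\varepsilon$ is again a nonconstant stroke. For large $K$ its displacement is close to that of $\xi$, and

$$J(\delta p(\xi))\le e\,\mathcal G(\xi^\varepsilon)+C|\delta p(\xi^\varepsilon)-\delta p(\xi)|\le e\,\mathcal G(\xi)-eK\varepsilon.\tag{28}$$

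This contradicts $J(\delta p(\xi))=e\,\mathcal G(\xi)$.

(ii) Conditions 1 and 2 hold with $Y=(L,L)-\xi$. For equal radii, controllability [ADH+13, Theorem 2.1] and analyticity show that $\Omega\ne0$ on a dense set, so some stroke in $\mathcal K$ has nonzero displacement. The supremum $e$ of the efficiency is positive by assumption and finite by (3).

Let $\lambda(\xi):=\int_I\sqrt{P(\xi,\dot\xi)}\,dt$. Then $\lambda^2\le2\pi\mathcal G$, with equality at constant power. By Proposition 10,

$$|\delta p(\xi^\varepsilon)-\delta p(\xi)|\le C\sqrt\varepsilon\,\lambda(\xi).\tag{29}$$

If a gap vanishes identically, then $\xi^\varepsilon$ moves on a segment and has zero displacement. Hence $\delta p(\xi)=0$ by (29). In view of (i), no maximizer has a contact.

We turn to existence. By (18) and dominated convergence, $\limsup_{\varepsilon\to0}\mathcal G(\xi^\varepsilon)\le\mathcal G(\xi)$. With (29), this shows that $e$ is approached by separated strokes, and hence by separated closed polygons. A closed polygon decomposes into simple closed polygons and retraced segments, and both $\delta p$ and $\lambda$ are additive. So there is a maximizing sequence of simple polygons, traversed at constant power. Along it, $|\delta p|\ge c\lambda$.

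Fix $\varepsilon$ so that the right side of (29) is at most $c\lambda/2$. The number $\delta p(\xi^\varepsilon)$ is the circulation along $\xi$ of a fixed smooth one-form on $[0,L]^2$. Let $w_1,w_2>0$ be the oscillations of the two gaps. Green's formula and (3) give

$$w_1+w_2\le C\lambda(\xi)\le C'|\delta p(\xi^\varepsilon)|\le C''w_1w_2\le C''L^2 .$$

Thus the energies along the sequence are bounded, and $w_1,w_2\ge h_0$ for some $h_0>0$.

Apply Proposition 11 with a fixed large $K$. If a term of the sequence has a gap at most $\mu$, then (28) holds for it with $\varepsilon\ge\mu$. Its efficiency is then below $e$ by a fixed amount. Hence the sequence eventually stays in $[\mu,L]^2$. As in the proof of Theorem 12 (i), a subsequence converges to a stroke with $\delta p^2\ge e\,\mathcal G$. This stroke is nonconstant because $w_1,w_2\ge h_0$, so it is a maximizer. $\square$

## 6. Conclusions

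For a non-degenerate mechanism that cannot jam, every contact can be reached with finite energy, but no optimal stroke from a regular shape has one. The minimization problem therefore has a solution without any artificial lower bound on the gaps.

The lower bound $\mu$ depends on the end shapes and on the displacement, and the proof allows it to be extremely small. Theorem 16 is thus compatible with computed gaits that appear to close their arms, as in [NVG19]. We have not determined the true size of the smallest gap. Non-spherical bodies, and the problem with prescribed ends from a non-regular shape, are not covered.
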